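# Tight bounds for counting outliers with sublinearly many samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Among $m$ distributions over $k$ symbols, at most $b\le m/3$ are *outliers*, at $\ell_1$ distance at least $\delta$ from an unknown distribution shared by the rest. Finding the outliers needs $\Omega(\sqrt k/\delta^2)$ samples from each distribution, however large $m$ is. We ask how far this can be lowered if only their number is wanted, to within $\pm\alpha b$, where $1/b\le\alpha\le1/100$. In the sublinear regime $\log(1/\alpha)\le k\delta^4$, we prove a lower bound and match it up to a constant factor whenever $km\le b^{2-\gamma}$ for a fixed $\gamma>0$. For fixed $\delta$, $\alpha$ and $b/m$, and $m\ge k^2$, the answer is $\Theta(\sqrt{k/\log m}+k^{1/3})$. Thus enough sources break the square-root barrier, and no number of sources breaks a cube-root barrier.**

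## I. Introduction

Consider $m$ independent sources over an alphabet of size $k$. All but at most $b$ of them follow the same unknown distribution $p$. Each of the others has its own distribution, at $\ell_1$ distance at least $\delta$ from $p$. We observe $n$ samples from every source.

Acharya, Jafarpour, Orlitsky, and Suresh [1] showed that the outliers can be found with $n$ sublinear in $k$. Their detector needs fewer samples as $m/b$ grows, because the typical sources together reveal more about $p$. They also showed that this gain must stop: $n=\Omega(\sqrt k/\delta^2)$ for every $m$.

That lower bound concerns a decision about one particular source. It does not apply to the *number* of outliers, which one may want in order to decide whether a sensor network needs servicing, or to choose the bound $b$ that the detector takes as input. For this task, evidence too weak to expose any one outlier can be added up across sources. So it is not clear that any barrier remains as $m$ grows.

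We show that a lower barrier remains, and determine how fast it is approached. Suppose that up to a twelfth of the sources are outliers, as in [1], and that we want their number to within $b/100$. For $2k^{-1/4}\le\delta\le1$ and large $m\ge k^2$, the number of samples needed per source is

$$\Theta\left(\frac{\sqrt k}{\delta^2\log^{3/2}m}+\frac{\sqrt k}{\delta\log^{1/2}m}+\frac{k^{1/3}}{\delta^{2/3}}\right).$$

Polynomially many sources therefore save only logarithmic factors, while exponentially many save a power of $k$.

We also determine the dependence on the accuracy. When $\log b\le k\delta^4$ as well, counting to within $b^{0.99}$ is already as hard, up to a constant factor, as naming every outlier.

## II. Related work

### A. Outlier detection and closeness testing

Error exponents for universal outlier testing were studied in [2]. For large alphabets and $b\le m/12$, the detector of [1] uses

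$$\mathcal O\left(\max\left(k^{2/3}(b/m)^{1/3}\log k,\ \sqrt{k\log k}\right)\frac{\log m}{\delta^2}\right)$$

samples per source. Its subroutine, closeness testing with unequal sample sizes, was made optimal in [3, 4], and for small error probabilities in [5]. The corresponding result for identity testing is in [6].

Clustering distributions with adaptive sampling is treated in [7], and testing whether a collection is homogeneous in [8]. Running a closeness or identity test on each source gives a count, but costs $\Omega(\sqrt k/\delta^2)$ samples per source. To our knowledge, the sample complexity of counting over large alphabets was not known.

### B. Counting and polynomial methods

Counting non-null sources has been studied in one-parameter models, such as coins [9] and Gaussian test statistics [10]. The closest statistical result is by Carpentier, Delattre, Roquain, and Verzelen [11]. They estimate the null mean of a Gaussian sequence whose outliers are shifted to one side, and their rate has the same logarithmic powers as our term $N_1$ below. As in [11] and [12], we use Chebyshev polynomials for the upper bound and duality for the lower bound.

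The exponent $1/3$ comes from the polynomial lower bound for the quantum collision problem, due to Aaronson and Shi [13]. We use Zhandry's small-range distributions [14] and his observation that expectations under them are polynomials in the inverse range size. His cube-root bound, at range size $k/\delta^2$, is the origin of our term $N_3$.

Quantum uniformity testers [15–17] first draw a set of symbols and then estimate its probability. We borrow this two-phase structure. The tester of [17] makes $\mathcal O(k^{1/3}/\delta^{4/3})$ queries. Our classical counter attains the power $\delta^{-2/3}$ by exploiting the fact that the first phase is nearly one-sided.

## III. Notation and mathematical model

Logarithms are natural, $u$ is the uniform distribution, and $q^n$ is the law of $n$ independent samples from $q$. We call $q$ *far* if $\|q-u\|_1\ge\delta$. We write $\mathrm{poi}(n)$ for a Poisson variable with mean $n$, and $T_d$ for the Chebyshev polynomial of degree $d$.

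**Outlier counting:** As in [1], $\overline{\mathcal P}_\delta(m,k,b)$ consists of the tuples $\overline p=(p_1,\dots,p_m)$ of distributions over $[k]$ with the following property. For some $p$ and some set $S$ of size at most $b$, we have $p_i=p$ for $i\notin S$ and $\|p_i-p\|_1\ge\delta$ for $i\in S$.

A *counter* knows $m,k,b,\delta,\alpha$ and may be randomized. It receives $n\ge1$ samples from each $p_i$, all independent, and outputs a number $\hat s$. Its error is

$$\sup_{\overline p\in\overline{\mathcal P}_\delta(m,k,b)}\Pr\big(\,|\hat s-|S||>\alpha b\,\big).$$

Let $n^*$ be the least $n$ for which some counter has error at most $1/3$.

**Parameters:** Let $A=\log(1/\alpha)$ and $L=\log b$. Throughout we assume

$$100\le b\le \frac m3,\qquad \frac1b\le\alpha\le\frac1{100},\qquad 0<\delta\le1,\qquad A\le k\delta^4.\tag{1}$$

The last condition defines the sublinear regime. It says that $\sqrt{kA}/\delta^2$, the order of the cost of testing one source against a known $p$ with error $\alpha$, is at most $k$. Define

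$$N_1=\frac{A^2\sqrt k}{\delta^2L^{3/2}},\qquad N_2=\frac{A\sqrt k}{\delta L^{1/2}},\qquad N_3=\left(\frac{A^2k}{\delta^2}\right)^{1/3},$$

and $N=\max(N_1,N_2,N_3)$. Since $A\le L$ and $A\le k\delta^4$,

$$\frac A{\delta^2}\le N_3\le N\le\frac{\sqrt{kA}}{\delta^2}\le k,\qquad N_2^2L=N_3^3,\qquad N_1^2L^3=\frac{N_3^6}{k}.\tag{2}$$

## IV. Results

### A. Upper bounds

*Theorem 1:* Assume (1) and fix $\gamma\in(0,1)$. If $km\le b^{2-\gamma}$, then $n^*\le C_\gamma N$, where $C_\gamma$ depends only on $\gamma$. If the counter is given $p$, the condition $m\le b^{2-\gamma}$ suffices.

When $p$ is unknown, our counter searches exponentially many candidates. We make no claim about running time.

### B. Lower bounds

*Theorem 2:* Assume (1). There is an absolute constant $c>0$ such that if $n\le cN$, then every counter has error at least $11/24$, even if it is given $p$.

The term $N_3$ does not depend on $m$ or $b$, so no number of sources removes it. Together the two theorems give the following.

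*Corollary 3:* Let $b=\lfloor m/12\rfloor$, $\alpha=1/100$, $2k^{-1/4}\le\delta\le1$, and $m\ge\max(k^2,10^6)$. Then

$$n^*=\Theta\left(\frac{\sqrt k}{\delta^2\log^{3/2}m}+\frac{\sqrt k}{\delta\log^{1/2}m}+\frac{k^{1/3}}{\delta^{2/3}}\right).$$

Here Theorem 1 applies with $\gamma=1/10$. At polynomially small $\alpha$, the advantage of counting over detection disappears.

*Corollary 4:* Fix $\gamma\in(0,1)$. Assume (1) with $\alpha=b^{-\gamma}$, and let $km\le b^{2-\gamma}$. Then $n^*=\Theta_\gamma(\sqrt{k\log m}/\delta^2)$, and this many samples suffice to output $S$ itself with error at most $1/3$.

The last claim is Case 2 in the proof of Theorem 1. Finally, a standard second-moment argument shows that Theorem 1 needs a condition of roughly the form $m\le b^2$.

*Proposition 5:* Assume (1). If $k$ is even and $n^2\le k\delta^{-4}\log\frac{m}{25b^2}$, then every counter has error at least $11/24$, even if it is given $p$.

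## V. Ancillary results

### A. Reduction to the uniform distribution

The following reduction is due to Goldreich [18]. We include its short proof.

*Lemma 6:* Let $r$ be a distribution over $[k]$ and let $K\ge4k$. There is a channel $\Gamma_r$ from $[k]$ to $[K]$ such that $\Gamma_rr$ is uniform and $\|\Gamma_rq-\Gamma_rr\|_1\ge\|q-r\|_1/3$ for all $q$.

*Proof:* Let $r'=(r+u)/2$, and reserve $a_j=\lfloor Kr'(j)\rfloor\ge2$ output symbols for each $j\in[k]$. With probability $1/2$, replace the input by a uniform symbol, and call the result $j$. With probability $a_j/(Kr'(j))\ge2/3$, output a uniform symbol reserved for $j$. Otherwise output a uniform unreserved symbol.

Under $r$, every output has probability $1/K$. The reserved symbols contribute at least $\frac12\cdot\frac23\|q-r\|_1$ to the distance. ∎

### B. Poisson sampling

The next lemma shows that the symbols seen in a sample from $q$ rarely have much less mass under $q$ than under $u$. This holds for every $q$, including those with heavy symbols.

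*Lemma 7:* Let $n\le k/8$. Let $J$ be the set of symbols appearing in $\mathrm{poi}(n)$ samples from $q$, and let $V=kq(J)-|J|$. Then

$$\mathbb E\,e^{-V/4}\le\exp\left(-n\|q-u\|_1^2/128\right).$$

*Proof:* Put $\lambda=n/k$, $y_j=kq(j)-1$, $w(y)=1-e^{-\lambda(1+y)}$, and $w_0=w(0)\in[\lambda/2,\lambda]$. Symbols belong to $J$ independently, with probabilities $w(y_j)$, and $V=\sum_{j\in J}y_j$. Hence

$$\log\mathbb E\,e^{-V/4}=\sum_j\psi(y_j),\qquad \psi(y)=\log\big(1+w(y)(e^{-y/4}-1)\big).$$

First let $y=-v\in[-1,0]$. Then $w(y)\le w_0-\lambda e^{-\lambda}v\le w_0(1-v/2)$, so

$$\psi(y)\le w_0\Big(1-\frac v2\Big)\frac v4\Big(1+\frac v4\Big)\le-\frac{w_0y}4-\frac{w_0y^2}{16}.$$

Next let $y\ge0$, and put $h=y/4$ and $a=\lambda(1+4h)$. Then $-\psi(y)=-\log(e^{-a}+e^{-h}-e^{-a-h})$. As a function of two free variables $a,h\ge0$, this is concave in each and vanishes when either is zero. It is therefore at least either variable times the corresponding partial derivative:

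$$-\psi(y)\ge\frac{\max\big(h(e^a-1),\ a(e^h-1)\big)}{e^a+e^h-1}.$$

If $h\le2$, then $e^a-1\ge(1+4h)(e^\lambda-1)\ge e^h(e^\lambda-1)$, and the first choice gives at least $w_0h$. If $h>2$, then $a\le h$, and the second choice gives at least $a/3\ge w_0h$. Thus $\psi(y)\le-w_0y/4$.

The linear terms cancel because $\sum_jy_j=0$. By Cauchy–Schwarz, $\sum_{y_j<0}y_j^2\ge k\|q-u\|_1^2/4$, and the lemma follows. ∎

### C. Estimating polynomials

*Lemma 8:* Let $W_1,\dots,W_n$ be independent Bernoulli variables with mean $\mu_0+x$, where $\mu_0\in[0,1]$. For $\rho\in(0,1]$, let $Z_j$ be the coefficient of $\zeta^j$ in

$$\prod_{i=1}^n\big(1+\rho(\zeta-1)(W_i-\mu_0)\big).$$

Then

$$\mathbb EZ_j=\binom nj(\rho x)^j(1-\rho x)^{n-j},\qquad \mathbb EZ_j^2\le\exp\big(8n\rho^2\mu_0+n\max(-x,0)\big).$$

*Proof:* The product has expectation $(1-\rho x+\rho x\zeta)^n$, which gives the first claim.

For $|\zeta|=1$, the number $\omega=\rho(\zeta-1)$ satisfies $2\,\mathrm{Re}\,\omega=-|\omega|^2/\rho$ and $|\omega|\le2\rho$. Also $\mathbb E(W_i-\mu_0)^2\le x+2\mu_0$. Using $4\rho(1-\rho)\le1$,

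$$\begin{aligned}\mathbb E|1+\omega(W_i-\mu_0)|^2&\le1+2|\omega|^2\mu_0-|\omega|^2(1/\rho-1)x\\&\le1+8\rho^2\mu_0+\max(-x,0).\end{aligned}$$

Multiply over $i$ and apply Parseval's identity on the unit circle. ∎

### D. Extrapolation

Quadratically spaced nodes appear in Špalek's dual polynomial for OR [19]. We need a version whose nodes are reciprocals of integers.

*Lemma 9:* Let $\theta,z_0>0$, $d\ge1$, and $z_j=z_0(1+j^2/\theta^2)$ for $0\le j\le d$. Every polynomial $P$ of degree at most $d$ satisfies

$$|P(0)|\le\cosh(\pi\theta)\max_j|P(z_j)|.$$

If $z_d\le1/(4d)$, the same holds with $z_j$ replaced by $1/R_j$, for some integers $R_j$ with $z_0\le1/R_j\le2z_d$.

*Proof:* In Lagrange interpolation at $0$, the weight of node $j$ has absolute value $\prod_{i\ne j}(\theta^2+i^2)/|i^2-j^2|$. For $j\ge1$ the denominator is $(d-j)!(d+j)!/2\ge d!^2/2$. The absolute weights therefore sum to at most

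$$\prod_{i\ge1}\Big(1+\frac{\theta^2}{i^2}\Big)\Big(1+\sum_{j\ge1}\frac{2\theta^2}{\theta^2+j^2}\Big)=\frac{\sinh\pi\theta}{\pi\theta}\cdot\pi\theta\coth\pi\theta=\cosh\pi\theta.$$

For the second claim take $R_j=\lfloor1/z_j\rfloor-j$. Then $1/(2z_d)\le R_j\le1/z_j$ and $|R_i-R_j|\ge|1/z_i-1/z_j|$. The new absolute weights are $\prod_{i\ne j}R_j/|R_j-R_i|$, so none exceeds the old one. ∎

## VI. A score for uniformity

In this section the alphabet size $k$, the distance $\delta$, and the integers $d,n$ are required only to satisfy

$$2A\le d\le n\le\frac k8,\qquad \Delta\stackrel{\text{def}}{=}\frac{n\delta^2}{64}\ge40A,\qquad \rho\stackrel{\text{def}}{=}\frac{16A^2k}{nd\Delta}\le1,\qquad 8n^2\rho^2\le kd.\tag{3}$$

Put $\xi_0=16A^2/(nd)=\rho\Delta/k$ and $\tau=4d/n$, and define

$$Q(\xi)=\frac{T_d(1+2(\xi_0-\xi)/\tau)}{T_d(1+2\xi_0/\tau)}=\sum_{j=0}^dQ_j\xi^j.$$

> **Algorithm** SCORE
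>
> **Input:** $3n$ samples from $q$. **Output:** a real number $g$.
>
> 1. Draw $n_0\sim\mathrm{poi}(n)$. If $n_0>2n$, output $1$.
> 2. Let $J$ be the set of symbols among the first $n_0$ samples, and let $\mu_0=|J|/k$.
> 3. Let $W_1,\dots,W_n$ indicate which of the last $n$ samples lie in $J$.
> 4. With $Z_j$ as in Lemma 8, output $g=\sum_{j=0}^dQ_jZ_j/\binom nj$.

### A. Outline

A test outputs $0$ or $1$, and with $o(\sqrt k/\delta^2)$ samples its mean cannot separate $u$ from all far distributions. SCORE outputs a number that may be large and of either sign. Its mean is $1$ under $u$ and nearly $0$ under every far distribution.

The price is a variance exponential in $d$. Summing over the sources will let us afford $d$ of order $L$.

### B. Mean and second moment

*Lemma 10:* Assume (3) and let $f(q)=\mathbb E_q\,g$. Then $f(u)=1$, and $|f(q)|\le4\alpha^2$ for every far $q$. For every $q$, $\mathbb E_q\,g^2\le e^{23d}$.

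*Proof:* We first record three properties of $Q$.

(i) Since $\xi_0/\tau=(2A/d)^2\le1$, the denominator of $Q$ is at least $\frac12(1+4A/d)^d\ge\frac12e^{2A}$. For $\xi\ge\xi_0$, the numerator has absolute value at most $\max(1,(4\xi/\tau)^d)\le(1+n\xi/d)^d\le(1+\xi)^n$. So $|Q(\xi)|\le2\alpha^2(1+\xi)^n$ for $\xi\ge\xi_0$.

(ii) We have $Q(0)=1$, and $0\le Q\le1$ on $[0,\xi_0]$.

(iii) The roots of $Q$ are $\xi_0+\tau\sin^2\frac{(2j-1)\pi}{4d}\ge\frac{j^2}{nd}$, for $1\le j\le d$. Comparing coefficients with the product formula for $\sinh$,

$$|Q_j|\le\frac{(\pi^2nd)^j}{(2j+1)!},\qquad |Q(\xi)|\le e^{\pi\sqrt{nd|\xi|}}.$$

**Mean.** Let $V=kq(J)-|J|$, $y=\rho V/k<1$, and $\xi=y/(1-y)$. By Lemma 8, the mean of the output in step 4, given $J$, is

$$H=\sum_jQ_jy^j(1-y)^{n-j}=(1+\xi)^{-n}Q(\xi).$$

If $q=u$, then $V=0$ and $H=1$, so $f(u)=1$. In general there are three cases.

- If $V\ge\Delta$, then $\xi\ge y\ge\xi_0$, and $|H|\le2\alpha^2$ by (i).
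- If $0\le V<\Delta$, then $|H|\le1$ by (i) and (ii).
- If $V<0$, then $|\xi|\le|y|$. By (iii), the AM–GM inequality, and (3),

$$\log|H|\le n|y|+4\pi A\sqrt{|V|/\Delta}\le\frac{|V|}8+\frac{|V|}8+\frac{32\pi^2A^2}\Delta\le\frac{|V|+\Delta}4.$$

In every case $|H|\le2\alpha^2+e^{(\Delta-V)/4}$. For far $q$, Lemma 7 gives $\mathbb E[e^{-V/4};\,n_0\le2n]\le e^{-\Delta/2}$. Since $\Pr(n_0>2n)\le e^{-n/3}$,

$$|f(q)|\le2\alpha^2+e^{-\Delta/4}+e^{-n/3}\le4\alpha^2.$$

**Second moment.** Using (iii), $\binom nj\ge(n/j)^j$, and $(2j)!\ge j!\,j^j$,

$$\sum_j|Q_j|\Big/\binom nj\le\sum_j\frac{(\pi^2d)^j}{j!}\le e^{\pi^2d}.$$

In step 4 we have $\mu_0\le2n/k$, so $8n\rho^2\mu_0\le2d$. Lemma 8 with $x=V/k$ and Minkowski's inequality bound the conditional second moment of that output by $e^{22d}(1+e^{-V/4})$. By Lemma 7, $\mathbb E_q\,g^2\le1+2e^{22d}\le e^{23d}$. ∎

## VII. Sublinear outlier counter

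We now prove Theorem 1. The counter scores every source against every candidate for $p$, and takes the largest total as its estimate of the number of typical sources.

We may assume that $b$ exceeds a constant depending on $\gamma$. Otherwise $k$, $m$ and $1/\delta$ are bounded, and $\mathcal O_\gamma(1)$ samples learn every $p_i$ to within $\delta/8$, which reveals $S$. Write $s=|S|$, and note that $k\le m^{1-\gamma}$ and $\log m\le2L$.

### A. Estimating the totals

Let $\mathcal C$ be the set of distributions over $[k]$ whose probabilities are multiples of $m^{-4}$. Put $\ell=\log(20|\mathcal C|)=\mathcal O(kL)$.

*Lemma 11:* For each $r\in\mathcal C$, let $G_r$ be a randomized function of at most $m$ samples. Suppose that under every $q$ it has mean $F_r(q)$ and second moment at most $\sigma^2$. Put

$$\Lambda(r)=\sum_{i=1}^mF_r(p_i),\qquad E=4\sigma\sqrt{m\ell}=\mathcal O\big(\sigma b^{1-\gamma/2}\sqrt L\big).$$

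(a) There are estimates $\hat\Lambda(r)$ such that $\max_r|\hat\Lambda(r)-\Lambda(r)|\le E$ with probability at least $9/10$.

(b) Some $r^*\in\mathcal C$ has $\|r^*-p\|_1<\delta/2$ and $|F_{r^*}(p)-F_{r^*}(r^*)|\le E/m$.

*Proof:* (a) Evaluate $G_r$ on each source, using the same samples for all $r$. Clip each value at $\pm\sigma\sqrt{m/\ell}$ and add. Clipping changes the mean of the sum by at most $\sigma\sqrt{m\ell}$. By Bernstein's inequality, the sum is within $3\sigma\sqrt{m\ell}$ of its mean with probability at least $1-2e^{-\ell}$. Take a union bound over $\mathcal C$.

(b) Rounding $p$ gives $r^*$ with $\|r^*-p\|_1\le k/m^4<\delta/2$. The laws of the samples under $p$ and $r^*$ are at $\ell_1$ distance at most $m^{-2}$. By Cauchy–Schwarz, the means differ by at most $\sqrt2\,\sigma/m$. ∎

### B. Proof of Theorem 1

Let $\eta=\gamma/200$. In both cases below we work on the event in Lemma 11(a).

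**Case 1: $A\le\eta L/4$.** For a large integer $C=C(\gamma)$, set

$$n=\lceil CN\rceil,\qquad K=16Ck,\qquad d=\min(n,\lfloor\eta L\rfloor).$$

We check (3) for alphabet size $K$ and distance $\delta/6$. The first two conditions follow from (2) and $\lfloor\eta L\rfloor\ge\eta L/2\ge2A$. For the other two, note that $\rho=C_0CN_3^3/(n^2d)$, where $C_0$ is an absolute constant.

- If $d=n$, then $\rho\le C_0/C^2\le1$, and $8n^2\rho^2\le8n^2\le Kd$.
- If $d=\lfloor\eta L\rfloor$, then (2) gives $\rho\le2C_0/(\eta C)$ and $8n^2\rho^2/(Kd)\le4C_0^2/(\eta^3C)$. Both are at most $1$ for large $C$.

For a candidate $r$, pass $6n$ samples through $\Gamma_r$. Run SCORE on the two halves to get independent outputs $g',g''$, and set

$$G_r=1-(1-g')(1-g'').$$

Its mean is $F_r(q)=1-(1-f(\Gamma_rq))^2$. By Lemmas 6 and 10:

- $F_r(r)=1$, and $F_r(q)\le1$ for all $q$;
- $|F_r(q)|\le12\alpha^2\le\alpha/8$ whenever $\|q-r\|_1\ge\delta/2$;
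- $G_r$ has second moment at most $\sigma^2$, where $\sigma=e^{24d}\le b^{\gamma/8}$.

For large $b$ we have $6n\le m$, so Lemma 11 applies. Also $E\le\alpha b/4$, because $\alpha\ge b^{-\eta/4}$. The counter outputs

$$\hat s=m-\max_{r\in\mathcal C}\hat\Lambda(r).$$

If $\|r-p\|_1<\delta/2$, every outlier is at distance at least $\delta/2$ from $r$, so $\Lambda(r)\le m-s+\alpha b/8$. Otherwise $\Lambda(r)\le s+\alpha m/8\le m-s$. On the other hand, $\Lambda(r^*)\ge m-s-\alpha b/8-E$. Therefore $|\hat s-s|\le\alpha b/8+2E\le\alpha b$.

**Case 2: $A>\eta L/4$.** Here we recover $S$ exactly. By [6], for any known $r$, one can distinguish $q=r$ from $\|q-r\|_1\ge\delta/2$ with error at most $\epsilon$ using

$$\mathcal O\left(\frac{\sqrt{k\log(1/\epsilon)}+\log(1/\epsilon)}{\delta^2}\right)$$

samples. Let $G_r$ indicate that this test accepts, with $\epsilon=1/m$. Since $L=\mathcal O_\gamma(A)$ and $A\le k$, the test uses $\mathcal O_\gamma(N_1)$ samples, which is at most $m$ for large $b$.

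Apply Lemma 11 with $\sigma=1$, and let $\hat r$ maximize $\hat\Lambda$. Comparison with $r^*$ gives

$$\Lambda(\hat r)\ge m-s-1-3E.$$

A candidate at distance at least $\delta/2$ from $p$ has $\Lambda\le s+1$. Hence $\|\hat r-p\|_1<\delta/2$, and $F_{\hat r}(p_i)\le1/m$ for every outlier. It follows that

$$1-F_{\hat r}(p)\le\frac{2+3E}{m-s}\le m^{-\gamma/3}.$$

So on fresh samples the test for $\hat r$ mislabels any given source with probability at most $m^{-\gamma/3}$. Repeat it $2t-1$ times, where $t=\lceil6/\gamma\rceil$, and take the majority. Some source is mislabeled with probability at most $4^t/m\le1/10$.

**Known $p$.** If $b$ is bounded or we are in Case 2, then $\log m=\mathcal O_\gamma(A)$, and we test each source against $p$ with error $1/(3m)$. Otherwise run Case 1 with $\mathcal C=\{p\}$. No rounding is needed, so the limit of $m$ samples plays no role, and $E=\mathcal O(\sigma\sqrt m)$. Only $m\le b^{2-\gamma}$ is used. ∎

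## VIII. Lower bounds

We take $p=u$. We may assume that $k$ is even: discarding one symbol changes $N$ by a constant factor, and we use the last condition in (1) only through $N\le2k$ and $k\ge4$.

We first show that no score of moderate size separates $u$ from the far distributions. Duality then gives two priors that no counter can tell apart.

### A. A bound on all scores

*Lemma 12:* Let $n\le cN$ for a small enough absolute constant $c$. Let $g:[k]^n\to[-b^3,b^3]$ and $f(q)=\sum_xg(x)q^n(x)$. If $|f(q)|\le1$ for every far $q$, then $|f(u)|\le3\cosh(\pi A/20)$.

*Proof:* Put $\theta=A/20$ and $D=\lceil3L\rceil$, so that $\theta\le D\le4L$. Cauchy's estimate and $\sum_{j>D}e^{2D}16^{-j}\le1$ give the following fact.

> (∗) If a polynomial $F$ satisfies $|F(z)|\le b^3e^D$ on the complex disk $|z|\le16w$, then its Taylor polynomial of degree $D$ is within $1$ of $F$ on $|z|\le w$.

**The terms $N_2$ and $N_3$.** Suppose $n\le c\max(N_2,N_3)$. Let $q_R$ be the empirical distribution of $R$ independent uniform symbols. We study $\mathbb Ef(q_R)$ as a function of $z=1/R$.

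Sampling $n$ times from $q_R$ amounts to choosing $n$ uniform indices in $[R]$. Equal indices define a partition $\Pi$ of $[n]$, whose blocks receive independent uniform symbols. Let $g_\Pi$ be the mean of $g$ given $\Pi$. Then $\mathbb Ef(q_R)=F(1/R)$, where

$$F(z)=\sum_\Pi g_\Pi\,z^{n-|\Pi|}\prod_{i=0}^{|\Pi|-1}(1-iz).$$

This polynomial has degree at most $n$, and $F(0)=f(u)$. A partition with $n-j$ blocks is determined by a forest with $j$ edges, so there are at most $(n^2/2)^j/j!$ of them. Each product has modulus at most $e^{n^2|z|/2}$. Hence, for complex $z$,

$$|F(z)|\le b^3e^{n^2|z|}.\tag{4}$$

Put $z_0=64\delta^2/k$. We claim that

$$|F(1/R)|\le2\quad\text{for all positive integers }R\le1/z_0.\tag{5}$$

If $R\le k/2$, then $q_R$ misses half the symbols and is always far.

If $R>k/2$, each symbol count has variance $v\ge R/(2k)\ge1/4$ and fourth central moment at most $3v^2+v\le7v^2$. By Hölder's inequality its mean absolute deviation is at least $\sqrt{v/7}$. Thus $\mathbb E\|q_R-u\|_1\ge\frac14\sqrt{k/R}$, while $\delta\le\frac18\sqrt{k/R}$. Changing one of the $R$ symbols changes the distance by at most $2/R$. By McDiarmid's inequality, $q_R$ is far except with probability $e^{-k/128}$.

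To control that exceptional event, take any $q$ and let $e_1$ be a point mass. The polynomial $t\mapsto f((1-t)q+te_1)$ has degree at most $n$. It is bounded by $1$ on $[3/4,1]$, where the mixture is far. The extremal property of Chebyshev polynomials gives $|f(q)|\le T_n(7)\le14^n$. Since $n\le2ck$, we get $|F(1/R)|\le1+14^ne^{-k/128}\le2$, proving (5).

Now let $d=\min(n,D)$ and take the nodes of Lemma 9. Whether $n\le cN_2$ or $n\le cN_3$, we have $n^2d\le4c^2N_3^3$. Since $N_3^3$ is a constant multiple of $\theta^2/z_0$,

$$n^2d\,z_0/\theta^2=\mathcal O(c^2).\tag{6}$$

Therefore $dz_d\le nz_0+n^2dz_0/\theta^2\le1/4$ for small $c$. So the nodes $1/R_j$ of Lemma 9 are available, and (5) holds at each of them.

- If $d=n$, apply Lemma 9 directly to $F$.
- If $d=D$, put $w=2z_D\le4z_0D^2/\theta^2$. By (6), $16wn^2\le D$. By (4), (5) and (∗), the Taylor polynomial of degree $D$ is bounded by $3$ at the nodes. Apply Lemma 9 to it.

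In both cases $|f(u)|\le3\cosh\pi\theta$.

**The term $N_1$.** Suppose $n\le cN_1$. If $N_1\le120N_2$, the previous part applies after decreasing $c$. So assume $N_1/N_2=A/(\delta L)>120$.

We use Paninski's perturbation [20]. For independent uniform signs $\epsilon_1,\dots,\epsilon_{k/2}$, let

$$q_{a,\epsilon}(2i-1)=\frac{1+a\epsilon_i}k,\qquad q_{a,\epsilon}(2i)=\frac{1-a\epsilon_i}k.$$

The mixture $P_z=\mathbb E_\epsilon\,q_{a,\epsilon}^n$ is even in $a$, so it is a polynomial in $z=a^2$. Put $F(z)=\sum_xg(x)P_z(x)$. Then $F(0)=f(u)$, and $|F|\le1$ on $[\delta^2,1]$.

Let $\epsilon'$ be an independent copy of $\epsilon$, and let $Y=\frac2k\sum_i\epsilon_i\epsilon_i'$. For complex $z$,

$$k^n\sum_x|P_z(x)|^2=\mathbb E(1+|z|Y)^n\le\mathbb E\,e^{n|z|Y}\le e^{n^2|z|^2/k}.\tag{7}$$

The first inequality holds term by term, because all moments of $Y$ are nonnegative. By Cauchy–Schwarz, $|F(z)|\le b^3e^{n^2|z|^2/(2k)}$.

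Take the nodes of Lemma 9 with $z_0=\delta^2$ and $d=D$. They lie in $[\delta^2,w]$, where $w=12800(\delta L/A)^2<1$. Moreover $n^2(16w)^2/k=\mathcal O(c^2L)$, which is at most $D$ for small $c$. By (∗), the Taylor polynomial of degree $D$ is bounded by $3$ at the nodes, and Lemma 9 completes the proof. ∎

### B. Proof of Theorem 2

Let $M=1/(25\alpha)$ and $\kappa=1/(100b)$. Since $A\ge\log100$, we have $M\ge4$ and $M\ge3\cosh(\pi A/20)$. Also $M/\kappa\le b^3$.

Let $\mathcal K\subset\mathbb R^{[k]^n}$ be the convex hull of the vectors $\pm Mq^n$, for far $q$, and of the $\ell_1$ ball of radius $\kappa$. This set is compact and symmetric. If $u^n\notin\mathcal K$, a separating hyperplane gives a function $g$ with $|g|\le M/\kappa$, with $|f(q)|\le1$ for all far $q$, and with $f(u)>M$. This contradicts Lemma 12. Hence

$$u^n=\nu_+-\nu_-+h,\qquad\|h\|_1\le\kappa,$$

where $\nu_\pm$ are nonnegative combinations of vectors $q^n$ with $q$ far. Their total weights $a_\pm$ satisfy $a_++a_-\le M$. Summing coordinates gives $|1+a_--a_+|\le\kappa$, and so

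$$\left\|\frac{u^n+\nu_-}{1+a_-}-\frac{\nu_+}{a_+}\right\|_1\le2\kappa.$$

These two mixtures define two priors for a single source. Draw the first $b$ sources independently from one of the priors, and let the remaining sources be uniform. Every resulting tuple lies in $\overline{\mathcal P}_\delta(m,k,b)$. The two laws of the data are within total variation distance $b\kappa=1/100$.

Under the second prior there are exactly $b$ outliers. Under the first there are $b-B$, where $B$ is binomial with mean

$$\frac b{1+a_-}\ge\frac b{1+M}\ge20\alpha b\ge20.$$

By Chebyshev's inequality, $\Pr(B\le2\alpha b)\le1/16$.

For a counter with error $\varepsilon$, the event $\hat s\ge b-\alpha b$ has probability at least $1-\varepsilon$ under the second prior. It has probability at most $\varepsilon+1/16$ under the first. Therefore $2\varepsilon\ge1-1/16-1/100$, and $\varepsilon\ge11/24$. ∎

### C. Proof of Proposition 5

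Compare the all-uniform tuple with a random one. In the random tuple, each source is independently an outlier with probability $\beta=b/(2m)$, and each outlier is $q_{\delta,\epsilon}$ with fresh signs. By (7) with $z=\delta^2$, the $\chi^2$ divergence of the resulting data law from the uniform law satisfies

$$1+\chi^2\le\big(1+\beta^2e^{n^2\delta^4/k}\big)^m\le e^{1/100}.$$

So the total variation distance is at most $0.051$. By Chebyshev's inequality, the number of outliers lies in $(b/50,b]$ except with probability $0.022$. Since $2\alpha b\le b/50$, a counter with error $\varepsilon$ must satisfy $2\varepsilon\ge1-0.051-0.022$. Hence $\varepsilon\ge11/24$. ∎
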